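# Joint limits of weak selection and large population size, from the Moran process to the Wright–Fisher process

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixation probabilities in evolutionary games are usually computed in a limit of weak selection ($w\to0$), large population size ($N\to\infty$), or both. Sample and Allen analyzed the two iterated limits for the Moran process, and left open the other joint limits and the Wright–Fisher process. We treat both questions, for $2\times2$ games and a family of well-mixed processes that runs from Moran to Wright–Fisher. For small $w$ and every $N\ge2$, we determine the fixation probability up to a factor $\exp O(w^2+Ne^{-c_1/w})$, with $c_1>0$. We obtain asymptotic expressions along arbitrary joint limits, and conditions for success away from explicit thresholds. In a borderline case, the order of limits changes which strategy is favored, even for the Moran process. At fixed selection of any strength, we prove that the large-population limit exists for all positive payoffs, and we identify it. In the critical coexistence case its value is expressed through finite-dimensional Laplace integrals.

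## 1 Introduction

In a finite population, the success of a strategy is measured by the probability that a single mutant takes over (Nowak et al, 2004; Taylor et al, 2004). This probability depends on the population size $N$ and the selection strength $w$, and it simplifies in the limits $N\to\infty$ and $w\to0$.

For the Moran process, Sample and Allen (2016) found the limit as $N\to\infty$ for every $2\times2$ game with positive payoffs, completing work of Antal and Scheuring (2006). They then compared the $wN$ limit, in which $w\to0$ first, with the $Nw$ limit, in which $N\to\infty$ first. They closed by asking about other ways of combining the limits, and about the Wright–Fisher process.

Their proofs rest on the product formula for birth–death chains, as do the asymptotic results of Chalub and Souza (2016) and de Souza et al (2019). The Wright–Fisher process has no such formula. For it, one has expansions in $w$ at fixed $N$ (Imhof and Nowak, 2006; Lessard and Ladret, 2007) and the diffusion approximation for bounded $Nw$ (Kimura, 1962). Beyond that range there are results for constant fitness (Moran, 1960; Boenkost et al, 2021) and formal WKB approximations (Pande and Shnerb, 2020). The closest rigorous work we know is that of Chumley et al (2018), who obtained bounds and the large-population limit for a strictly dominant strategy.

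We study a family of processes containing both models, with no dominance assumption. Theorem 1 shows that, for small $w$, each process has almost the same fixation probabilities as a Moran process with a modified fitness ratio. The relative error is small even when $N$ is exponentially large in $1/w$. Theorems 2–4 treat arbitrary joint limits; Table 1 lists their main cases. Theorem 5 extends the large-population theorem of Sample and Allen, including its critical case, to the rest of the family.

Sections 2 and 3 introduce the processes and the limits, and Section 4 illustrates the results for constant fitness. Section 5 contains the theorems and proofs. Section 6 compares them with earlier conclusions.

**Table 1.** Summary of results when $w\to0$, $N\to\infty$ and $Nw\to\tau$, omitting borderline cases. Here $\nu=1$ for the Moran process, $\nu=2$ for the Wright–Fisher process, and $Z$ is defined in Section 5.2.

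| | $\tau=0$ | $0<\tau<\infty$ | $\tau=\infty$ |
|---|---|---|---|
| $\rho_A$ | $\frac1N+\frac{\nu w}6(a+2b-c-2d)+o(w)$ | $\sim\frac1{NZ(\tau)}$ | $\sim\nu w(b-d)$ if $b>d$ and $a+b>c+d$; otherwise $o(1/N)$ |
| $\rho_A>\frac1N$ | $a+2b>c+2d$ | $Z(\tau)<1$ | $b>d$ and $a+b>c+d$ |
| $\rho_A>\rho_B$ | $a+b>c+d$ | $a+b>c+d$ | $a+b>c+d$ |

## 2 Model

Each of $N$ individuals plays $A$ or $B$ in the game $\begin{pmatrix}a&b\\c&d\end{pmatrix}$. When the frequency of $A$ is $x=i/N$, the expected payoffs are

$$\pi_A=\frac{a(i-1)+b(N-i)}{N-1},\qquad \pi_B=\frac{ci+d(N-i-1)}{N-1}.\tag{1}$$

We regard these as affine functions of $x$. At fixed selection, the matrix entries are positive and the fitnesses are $f_A=\pi_A$ and $f_B=\pi_B$. Under weak selection, the entries are arbitrary, and $f_A=1+w\pi_A$ and $f_B=1+w\pi_B$ with $w>0$ small. Put $s=\ln(f_A/f_B)$. A parent drawn in proportion to fitness has type $A$ with probability

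$$p(x)=\frac{xe^{s(x)}}{1-x+xe^{s(x)}}.\tag{2}$$

Fix a turnover probability $\kappa\in(0,1]$. In each step, every individual is independently replaced, with probability $\kappa$, by the offspring of an independently drawn parent. Let $X_n$ be the frequency of $A$ after $n$ steps, and let $h(x)$ be the probability of absorption at $1$ from $\lfloor Nx\rfloor/N$. The fixation probabilities are $\rho_A=h(1/N)$ and $\rho_B=1-h(1-1/N)$.

The case $\kappa=1$ is the Wright–Fisher process. As $\kappa\to0$ at fixed $N$, the jump chain converges to that of the Moran process, and so does $h$. We therefore let $\kappa=0$ denote the Moran process. For a function $\theta$, define

$$S_i(\theta)=\sum_{k=0}^{i-1}\exp\sum_{j=1}^k\theta(j/N),\qquad M_i(\theta)=\frac{S_i(\theta)}{S_N(\theta)}.\tag{3}$$

For $\kappa=0$ we have $h(i/N)=M_i(-s)$ (Taylor et al, 2004). Note that $M_i$ is nonincreasing in each value $\theta(j/N)$.

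For these games the process is stochastically monotone. Indeed, for positive entries (such as $1+wa,\dots,1+wd$),

$$\frac p{1-p}=\frac{b+a(i-1)/(N-i)}{c+d(N-i-1)/i}$$

increases with $i$, so two populations can be coupled individual by individual. In particular, $h$ is nondecreasing. Throughout, we write

$$\nu=\frac2{2-\kappa},\qquad \gamma=\frac{\nu\kappa(3-2\kappa)}6\in\Big[0,\frac13\Big],\qquad v(x)=x(1-x).\tag{4}$$

## 3 Limit Definitions

**Definition 1.** A *joint limit* is a sequence of pairs $(N,w)$ with $N\to\infty$ and $w\to0$. It has *index* $\tau\in[0,\infty]$ if $Nw\to\tau$. A statement holds *eventually* if it holds for all but finitely many pairs. We write $f\sim g$ if $f/g\to1$.

Every joint limit has a subsequence with an index, so assuming an index loses no generality. The iterated limits of Sample and Allen (2016) are covered as follows. If a statement fails in their $wN$ limit, it fails along some joint limit with $N^4w\to0$. If it fails in their $Nw$ limit, it fails along some joint limit with $Nw^3\to\infty$.

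## 4 Example: Constant Fitness

Consider the Wright–Fisher process with $s$ independent of $x$, and let $s\to0$ and $N\to\infty$. Theorem 1 below compares $h(i/N)$ with $M_i(\theta)$, where

$$\theta(x)=-2s-\tfrac13(1-2x)s^2+O(|s|^3).$$

The first term gives $\rho_A=1/N+s+o(s)$ when $Ns\to0$, and Haldane's formula $\rho_A\sim2s$ when $Ns\to\infty$. These are the classical forms anticipated by Sample and Allen.

The second term depends on $x$ although fitness does not. For even $N$, with $Ns\to-\infty$ and $Ns^3\to0$, it gives

$$h(1/2)\sim\exp\big(Ns-Ns^2/12\big).$$

Kimura's formula gives $e^{Ns}$, which is too large by an unbounded factor when $Ns^2\to\infty$. A result valid along all joint limits must therefore go beyond the diffusion approximation.

## 5 Results

We first prove a uniform approximation and apply it to joint limits. We then turn to fixed selection.

### 5.1 Uniform Approximation

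Let $\Omega_r$ be the set of complex numbers at distance less than $r$ from $[0,1]$, and let $\|\cdot\|_r$ be the supremum norm on $\Omega_r$. The first theorem allows any small analytic $s$ in Eq. (2), so it also applies to multiplayer games.

**Theorem 1.** *There are absolute constants $\varepsilon_0,c_0,C_0>0$ with the following property. Let $\kappa\in[0,1]$, and let $s$ be analytic on $\Omega_1$ and real on the real axis, with $\|s\|_1\le\varepsilon\le\varepsilon_0$. Then there is a function $\theta^*$, constructed from $s,\kappa,\varepsilon$ alone, with*

$$\theta^*=-\nu s-\frac{\kappa\nu^3(6-5\kappa)}{24}\,v's^2-\frac{\kappa\nu}2\,vss'+O(\varepsilon^3)\quad\text{on }\Omega_{1/2},\tag{5}$$

*such that for all $N\ge2$ and $0\le i\le N$,*

$$M_i(\theta+\eta)\le h(i/N)\le M_i(\theta-\eta),\tag{6}$$

*where*

$$\theta=\theta^*+\frac{\nu\gamma s'(1/2)}{N-2\gamma}\,v',\qquad \eta=C_0\Big(\frac\omega N+e^{-c_0/\varepsilon}\Big),\qquad\omega=\varepsilon^2+\|s''\|_{1/4}.$$

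*In particular, for a fixed $2\times2$ game there is $c_1>0$ such that, for small $w$ and uniformly in $N\ge2$ and $\kappa$,*

$$\rho_A=\frac{\exp O\big(w^2+Ne^{-c_1/w}\big)}{S_N(\theta)}.\tag{7}$$

Bounding fixation probabilities by sub- and supermartingales goes back to Moran (1960). He, and later Chumley et al (2018), used constant exponents in place of $\theta\pm\eta$. Our iteration on shrinking complex domains is borrowed from averaging theory (Neishtadt, 1984).

For any analytic $\theta$, put

$$\Phi(z)=\int_0^z\theta,\qquad\Psi(z)=\int_0^ze^{N\Phi}.$$

The main idea is to estimate the point $\Psi^{-1}(\mathbb E\Psi(X_1))$, which depends regularly on $\theta$ however large $N$ is. Lemma 1 constructs its limit by the method of characteristics, and Lemma 2 bounds the error. Implied constants in the lemmas and in the proof of Eq. (6) are absolute.

**Lemma 1.** *Let $0<\delta<r\le1$ and $\|\theta\|_r\le\beta$, with $\beta/\delta$ sufficiently small. Let $\Lambda$ be analytic on a fixed disc about $0$, with $|\Lambda(t)|\le K|t|^2$ and $K=O(1)$. Write $K_n=\Lambda^{(n)}(0)$. There are analytic functions $\xi(z)$ and $t(z)$ on $\Omega_{r-\delta}$, analytic also in any parameters of $\theta$ and $\Lambda$, such that*

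$$t=\theta\cdot\big(1+O(\beta/\delta)\big),\qquad \xi=z+\tfrac12K_2\theta+O(K|\theta|\beta/\delta),\tag{8}$$

$$\xi=z+\tfrac12K_2\theta+\tfrac16K_3\theta^2+\tfrac38K_2^2\theta\theta'+O(K\beta^3/\delta^2).\tag{9}$$

*Moreover, for a family $\Lambda=\Lambda_0+\alpha\lambda$,*

$$(\Phi\circ\xi)'=t,\qquad\partial_\alpha\xi=\xi'\,\lambda(t)/t.\tag{10}$$

*Proof.* Define $y,t,\chi,\xi$ successively by

$$y=z+\Lambda'(\theta(y)),\qquad t=\theta(y),$$

$$\chi=\frac{t\Lambda'(t)-\Lambda(t)}{t^2}+\chi^2\int_0^1(1-u)\,\theta'(y-ut\chi)\,du,\qquad\xi=y-t\chi.$$

By Cauchy's estimates, the equations for $y$ and $\chi$ are contractions, with constant $O(\beta/\delta)$, on discs $|y-z|\le\delta/4$ and $|\chi|\le CK$. Their solutions are therefore analytic, and real for real data. Since $|y-z|=O(K|t|)$, the estimate for $t$ follows. Also

$$\xi=z+\frac{\Lambda(t)}t-t\chi^2\int_0^1(1-u)\,\theta'(y-ut\chi)\,du,$$

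which gives Eq. (8). Substituting $t=\theta+K_2\theta\theta'+O(\beta^3/\delta^2)$ and $\chi=K_2/2+O(K\beta/\delta)$ gives Eq. (9).

Taylor's formula at $y$ and the equation for $\chi$ show that

$$\Phi(\xi)=\Phi(y)-t(y-z)+\Lambda(t).$$

The right side is stationary in both $y$ and $t$. Hence $\theta(\xi)\xi'=t$ and $\theta(\xi)\partial_\alpha\xi=\lambda(t)$. Eq. (10) follows wherever $\theta(\xi)\ne0$, and then everywhere by continuity. The case $\theta\equiv0$ is trivial. ∎

**Lemma 2.** *Let $\theta$ be real on the real axis, with $\|\theta\|_{1/2}\le\beta$ sufficiently small. Put $\ell=\theta'(1/2)$ and $\omega_\theta=\beta^2+\|\theta''\|_{1/4}$. Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with $|\zeta_j|\le1$. Suppose that $m+N^{-1}\sum_{j\in J}\zeta_j\in[0,1]$ for every set $J$ of indices. Take $\Lambda=N^{-1}\sum_j\lambda_j$, where $\lambda_j(t)=\ln\mathbb Ee^{t\zeta_j}$. Then*

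$$\mathbb E\,\Psi\Big(m+\frac1N\sum_j\zeta_j\Big)=\Psi\Big(\xi(m)+\frac{K_3\ell}{6N}+O\Big(\frac{K_2\omega_\theta}N\Big)\Big).$$

*Proof.* We integrate out one variable at a time, as in Lindeberg's proof of the central limit theorem. Let $\sigma_j^2=\mathbb E\zeta_j^2$, so that $\lambda_j(t)=O(\sigma_j^2|t|^2)$. Let $\xi_j$ correspond to $\Lambda_j=N^{-1}\sum_{i\le j}\lambda_i$, and set $\Psi_j=\Psi\circ\xi_j$. Thus $\Psi_0=\Psi$. We claim that if $z$ and $z+\zeta_j/N$ lie in $[-1/8,9/8]$, then

$$\mathbb E\Psi_{j-1}\Big(z+\frac{\zeta_j}N\Big)=\Psi_j\Big(z+\frac{\ell\,\mathbb E\zeta_j^3}{6N^2}+O\Big(\frac{\sigma_j^2\omega_\theta}{N^2}\Big)\Big).\tag{11}$$

By Eq. (8) and Cauchy's estimates, on $\Omega_{1/4}$ each $\xi_j$ and its associated $t$ satisfy

$$\xi_j'=1+O(\beta),\qquad\xi_j''=O(\omega_\theta),\qquad t'=\ell+O(\omega_\theta).$$

In particular, $\Psi_j$ is increasing. By Eq. (10), $\Psi_{j-1}''/\Psi_{j-1}'=Nt+\xi_{j-1}''/\xi_{j-1}'$. Fix $z$, write $t=t(z)$, and put

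$$G(r)=N\,\frac{\Psi_{j-1}(z+r/N)-\Psi_{j-1}(z)}{\Psi_{j-1}'(z)}.$$

Then $G(0)=0$, $G'(0)=1$, and $G''/G'=t+\ell r/N+O(\omega_\theta/N)$ for the relevant $|r|\le1$. As $t\ell=O(\beta^2)$, we get $G''=te^{tr}+\ell r/N+O(\omega_\theta/N)$. Integrating twice,

$$G(r)=\frac{e^{tr}-1}t+\frac{\ell r^3}{6N}+O\Big(\frac{\omega_\theta r^2}N\Big).$$

The number $r_0=\lambda_j(t)/t=O(\sigma_j^2\beta)$ satisfies $e^{tr_0}=\mathbb Ee^{t\zeta_j}$. Since $G'=1+O(\beta)$, it follows that

$$\mathbb EG(\zeta_j)=G(r_0+r_1),\qquad r_1=\frac{\ell\,\mathbb E\zeta_j^3}{6N}+O\Big(\frac{\sigma_j^2\omega_\theta}N\Big).$$

Now consider the family $\Lambda_{j-1}+\alpha\lambda_j$. For complex $|\alpha|\le2/\sigma_j^2$, Eq. (8) shows that $\xi$ is affine in $\alpha$ up to $O(\beta^2)$. Hence $\partial_\alpha^2\xi=O(\sigma_j^4\beta^2)$ for $|\alpha|\le1$. Eq. (10) and Taylor's formula give

$$\xi_j(z)=\xi_{j-1}(z+r_0/N)+O(\sigma_j^2\omega_\theta/N^2).$$

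Adding $r_1/N$ to both arguments changes the discrepancy by $O(\beta|r_1|/N)$, which obeys the same bound. This proves Eq. (11).

The shift in Eq. (11) has upper and lower bounds independent of $z$, and these sum in absolute value to $O(\beta)$. We may therefore apply Eq. (11) for $j=1,\dots,N$ in turn, conditioning on the later variables. The result is $\Psi_N(m+K_3\ell/(6N)+O(K_2\omega_\theta/N))$. The lemma follows from $\xi_N'=1+O(\beta)$ and $|K_3|\le K_2$. ∎

*Proof of Theorem 1.* For $\kappa=0$, take $\theta^*=-s$. Assume now that $\kappa>0$.

**1. The residual.** Given $X_0=x$, the variable $X_1$ has the form in Lemma 2. Here $\zeta_j$ is the centered indicator that individual $j$ has type $A$ after the step. The partial sums in that lemma are conditional expectations of $X_1$, so they lie in $[0,1]$. With $\lambda(q,t)=\ln(1-q+qe^t)-qt$, we have

$$m=x+\kappa(p-x),\qquad\Lambda_x(t)=(1-x)\,\lambda(\kappa p,t)+x\,\lambda(\kappa(1-p),-t).$$

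These expressions are analytic in $x\in\Omega_1$, and $\Lambda_x(t)=O(\kappa|v||t|^2)$. Direct expansion gives

$$\frac{m-x}{\kappa v}=s+\frac{v's^2}2+O(|s|^3),\qquad\frac{K_2}{\kappa v}=\frac2\nu+v's+O(|s|^2),\qquad\frac{K_3}{\kappa v}=\frac{6\gamma v'}\nu+O(|s|).\tag{12}$$

Let $\xi_x$ be the function of Lemma 1 for $\Lambda_x$, and define

$$\mathcal R\theta(x)=\frac{\xi_x(m)-x}{\kappa v(x)},\qquad\mathcal T\theta=\theta-\nu\,\mathcal R\theta.$$

Suppose $\|s\|_1,\|\theta\|_r\le\beta$, with $\beta/\delta$ small. Then $\theta(m)=\theta(x)+O(|s|\beta/\delta)$, so Eqs. (8) and (12) give, pointwise on $\Omega_{r-\delta}$,

$$\mathcal R\theta=s+\theta/\nu+O\big((|s|+|\theta|)\beta/\delta\big).\tag{13}$$

In particular, the singularities at $v=0$ are removable, and $\|\mathcal T\theta+\nu s\|_{r-\delta}=O(\beta^2/\delta)$. If also $\|\tilde\theta\|_r\le\beta$, apply this bound, with $5\beta$ in place of $\beta$, on the complex line through $\theta$ and $\tilde\theta$. Cauchy's estimate yields

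$$\|\mathcal T\theta-\mathcal T\tilde\theta\|_{r-\delta}\le C\frac\beta\delta\,\|\theta-\tilde\theta\|_r.\tag{14}$$

Finally, Lemma 2 and Eq. (12) give, for $\theta$ real on the real axis with $\|\theta\|_{1/2}\le\beta$,

$$\mathbb E_x\Psi(X_1)=\Psi\Big(x+\kappa v\Big[\mathcal R\theta+\frac{\gamma\ell v'}{\nu N}+O\Big(\frac{\omega_\theta}N\Big)\Big]\Big).\tag{15}$$

**2. The iteration.** Put $\theta_0=-\nu s$ and $\theta_{k+1}=\mathcal T\theta_k$. Take $\beta=3\varepsilon$ and $\delta=C_1\varepsilon$, with $C_1$ large. Each step then shrinks the radius by $\delta$, preserves the bound $3\varepsilon$, and halves the difference of successive iterates. Set $\theta^*=\theta_n$ with $n=\lfloor1/(4\delta)\rfloor$. Then

$$\|\mathcal R\theta^*\|_{1/2}\le\|\theta_{n+1}-\theta_n\|_{1/2}=O(e^{-c_0/\varepsilon}).$$

Estimating the first two steps with $\delta=1/10$ instead gives $\|\theta_2-\theta_1\|_{4/5}=O(\varepsilon^3)$. Later differences halve while the radius shrinks by at most $1/4$ in total. Hence $\|\theta^*-\theta_1\|_{1/2}=O(\varepsilon^3)$. Eqs. (9) and (12) give

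$$\mathcal R\theta_0=\Big(\frac{1-\nu}2+\nu\gamma\Big)v's^2+\frac\kappa2vss'+O(\varepsilon^3).$$

The coefficient in parentheses equals $\kappa\nu^2(6-5\kappa)/24$, which proves Eq. (5).

**3. The comparison.** Write $g=\nu\gamma s'(1/2)/(N-2\gamma)$ and $\theta^\pm=\theta^*+gv'\pm\eta$. Let $\Psi^\pm$ be the corresponding functions. For these, $\beta=O(\varepsilon+\eta)$, $\omega_\theta=O(\omega+\beta^2)$, and $\ell=-\nu s'(1/2)-2g+O(\varepsilon^2)$. Our choice of $g$ makes $g+\gamma\ell/N=O(\varepsilon^2/N)$. By Eq. (14) with fixed $\delta$, the bracket in Eq. (15) equals

$$\pm\eta/\nu+O\big(\beta\eta+\omega/N+e^{-c_0/\varepsilon}\big).$$

Choose $C_0$ large and then $\varepsilon_0$ small, so that this has sign $\pm$. Then $\Psi^+(X_n)$ is a submartingale and $\Psi^-(X_n)$ is a supermartingale. Optional stopping gives

$$\Psi^+(x)/\Psi^+(1)\le h(x)\le\Psi^-(x)/\Psi^-(1).$$

The ratio of the increments of $\Psi^\pm$ over the two lattice intervals adjacent to $j/N$ is

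$$\frac{\int_0^1e^{tr+\ell r^2/(2N)}dr}{\int_0^1e^{-tr+\ell r^2/(2N)}dr}\,e^{O(\omega_\theta/N)}=e^{t+O(\omega_\theta/N)},\qquad t=\theta^\pm(j/N).$$

Monotonicity of $M_i$ now gives Eq. (6), after doubling $C_0$.

For a $2\times2$ game, $s=w(\pi_A-\pi_B)+O(w^2)$ on $\Omega_1$, and $\pi_A-\pi_B$ is affine. We may thus take $\varepsilon=O(w)$ and $\omega=O(w^2)$, which gives Eq. (7). ∎

### 5.2 Joint Limits

Fix a game and $\kappa\in[0,1]$, and define

$$U(x)=(b-d)x+\tfrac12(a-b-c+d)x^2,\qquad Z(\tau)=\int_0^1e^{-\nu\tau U(x)}dx.$$

Note that $U\ge0$ on $[0,1]$ exactly when $b\ge d$ and $a+b\ge c+d$. We begin with $\rho_A$ and then give conditions for success.

**Theorem 2.** *Consider a joint limit with index $\tau$. If $\tau<\infty$, then $N\rho_A\to1/Z(\tau)$. If $\tau=0$, then more precisely*

$$\rho_A=\frac1N+\frac{\nu w}6(a+2b-c-2d)+o(w).$$

*If $\tau=\infty$, then*

$$\rho_A\sim\begin{cases}\nu w(b-d)&\text{if }b>d\text{ and }a+b>c+d,\\[2pt] \nu w(b-d)/(1+e^E)&\text{if }b>d\text{ and }a+b=c+d,\\[2pt] \sqrt{2\nu w(a-c)/(\pi N)}&\text{if }b=d\text{ and }a>c,\\[2pt] 1/N&\text{if }b=d\text{ and }a=c,\end{cases}$$

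*where $E=\frac\nu6(b-c)(b-d)Nw^2\,(1+O(w))$. In the remaining cases with $\tau=\infty$, we have $\ln(N\rho_A)\sim\nu Nw\min_{[0,1]}U\to-\infty$.*

The limit for finite $\tau$ is the classical diffusion formula. For $\kappa=0$, related asymptotics were given by Chalub and Souza (2016).

*Proof.* Let $E_k=\sum_{j=1}^k(\theta(j/N)\pm\eta)$. By Theorem 1, $1/\rho_A$ lies between the two values of $\sum_{k<N}e^{E_k}$. We record three estimates, valid for either sign. First, $\theta\pm\eta=-\nu wU'+O(w^2+w/N)$, so uniformly in $k$,

$$E_k=-\nu NwU(k/N)+o(wk).\tag{16}$$

Second, $N^{-1}\sum_{k<N}E_k=\sum_{j=1}^{N-1}(1-j/N)(\theta(j/N)\pm\eta)$. Summing the terms linear in $w$ exactly gives

$$\frac1N\sum_{k<N}E_k=-\frac{\nu w}6\Big[N(a+2b-c-2d)-(2a+b+c-4d)-\gamma(a-b-c+d)\frac{N-2}{N-2\gamma}\Big]+O(Nw^2).\tag{17}$$

Third, suppose $a+b=c+d$. Then $s=w(b-d)v'+O(w^2+w/N)$. The quadratic terms of Eq. (5) are therefore odd about $x=1/2$, up to $O(w^3+w^2/N)$, and $v'$ is exactly odd. Moreover,

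$$\sum_{j=1}^{N-1}(\pi_A-\pi_B)=b-c,\qquad\sum_{j=1}^{N-1}(\pi_A^2-\pi_B^2)=\frac N3(b-c)(b-d)+O(1).$$

Expanding $s$ to second order in $w$, we obtain in this case

$$E_{N-1}=-\nu w(b-c)\Big(1-\frac{(b-d)Nw}6\Big)+O(w^2+Nw^3).\tag{18}$$

All estimates below are uniform in $\kappa>0$, so they pass to $\kappa=0$ by continuity.

**1. Case $\tau<\infty$.** By Eq. (16), $N^{-1}\sum e^{E_k}\to Z(\tau)$. If $\tau=0$, expanding the exponential gives

$$\frac1{N\rho_A}=1+\frac1N\sum_{k<N}E_k+\frac{(\nu Nw)^2}2\int_0^1U^2+o(N^2w^2).\tag{19}$$

Together with Eq. (17), this gives the stated expansion. From now on, $\tau=\infty$.

**2. Case $\min U<0$.** The claim follows from Eq. (16) and the continuity of $U$.

**3. Case $b>d$ and $a+b>c+d$.** Here $U(x)/x$ has a positive lower bound. By Eq. (16) and dominated convergence,

$$w\sum_{k<N}e^{E_k}\to\int_0^\infty e^{-\nu(b-d)u}du=\frac1{\nu(b-d)}.$$

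**4. Case $b>d$ and $a+b=c+d$.** Now $U=(b-d)v$. Applying the previous argument from each end of the sum gives $w\sum e^{E_k}\sim(1+e^{E_{N-1}})/(\nu(b-d))$. If $b\ne c$, Eq. (18) completes the proof.

If $b=c$, then $a=d$ and $h(x)+h(1-x)=1$ at lattice points. Start from $1/N$, and let $T_r$ be the exit time from $(0,r)$. On $(0,1/2)$ we have $s\ge0$, so $X_n^2$ has drift at least $\kappa/(CN^2)$. Hence $\mathbb ET_{1/2}\le CN^2/\kappa$.

A step longer than $1/4$ has probability $O(\kappa Ne^{-N/C})$, by conditioning on one replaced individual and applying Hoeffding's inequality. Such a step thus occurs by time $T_{1/2}$ with probability $O(N^3e^{-N/C})$. Symmetry and monotonicity of $h$ give

$$\tfrac12\,\mathbb P(X_{T_{1/2}}>0)\le\rho_A\le\tfrac12\,\mathbb P(X_{T_{1/4}}>0)+o(w).$$

As in Case 3, $\Psi^\pm(1/N)/\Psi^\pm(r)\sim\nu w(b-d)$ for each fixed $r\in(0,1)$. Also $\Psi^+(1)/\Psi^+(1/N)\le Ne^{O(Nw)}$, so long steps are negligible in optional stopping. We obtain

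$$\mathbb P(X_{T_{1/4}}>0)\le\frac{\Psi^-(1/N)}{\Psi^-(1/4)},\qquad\mathbb P(X_{T_{1/2}}>0)\ge(1-o(1))\frac{\Psi^+(1/N)}{\Psi^+(3/4)}.$$

Therefore $\rho_A\sim\nu w(b-d)/2$.

**5. Case $b=d$ and $a>c$.** Here $s=w(a-c)x+O(w^2x+w/N)$. Fix $\alpha\in(0,1)$ and use the test functions

$$\theta^\pm=-\nu w(a-c)(1\mp\alpha)x\pm Mw/N.$$

By Eq. (13), the bracket in Eq. (15) is

$$\pm\alpha w(a-c)x\pm\frac{Mw}{\nu N}+O\Big(w^2x+\frac wN+\frac{Mw^2}N\Big).$$

For a large constant $M$, this eventually has sign $\pm$. So $\rho_A$ lies between the two quantities

$$\frac{\Psi^\pm(1/N)}{\Psi^\pm(1)}\sim\sqrt{\frac{2\nu w(a-c)(1\mp\alpha)}{\pi N}}.$$

Now let $\alpha\to0$.

**6. Case $b=d$ and $a=c$.** Here $f_A-f_B=w(b-c)/(N-1)$. Theorem 1 applies with $\varepsilon=O(w/N)$ and gives $N\rho_A\to1$. ∎

#### 5.2.1 Conditions for Success

**Theorem 3.** *If $a=c$ and $b=d$, then $\rho_A-1/N$ has the sign of $b-c$. For any other game, the following hold eventually in a joint limit with index $\tau$.*

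*(i) If $\tau=0$ and $a+2b\ne c+2d$, then $\rho_A-1/N$ has the sign of $a+2b-c-2d$.*

*(ii) If $\tau=0$ and $a+2b=c+2d$, it has the sign of*

$$b-c+\gamma(b-d)\frac{N-2}{N-2\gamma}-(1+o(1))\frac{\nu(b-d)^2}{30}N^2w.$$

*(iii) If $0<\tau<\infty$ and $Z(\tau)\ne1$, it has the sign of $1-Z(\tau)$. At most one $\tau>0$ has $Z(\tau)=1$.*

*(iv) If $\tau=\infty$, it is negative when $b<d$ or $a+b<c+d$. When $a+b=c+d$ and $b>\max\{c,d\}$, it has the sign of*

$$3\ln N-(1+o(1))\,\nu(b-c)(b-d)Nw^2.$$

*Otherwise it is positive.*

Part (i) is the one-third law of Nowak et al (2004) and Imhof and Nowak (2006). Its dependence on $Nw$ was studied by Traulsen et al (2006), and its equality case for the Moran process with $w\to0$ first by Bomze and Pawlowitsch (2008).

*Proof.* If $a=c$ and $b=d$, the drift of $X_n$ has the sign of $b-c$ at every interior state. Optional stopping gives the claim.

Part (i) follows from Theorem 2. So does part (iii), since $Z$ is strictly convex with $Z(0)=1$. In part (ii) we have $b\ne d$ and

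$$2a+b+c-4d=-3(b-c),\qquad a-b-c+d=-3(b-d),\qquad\int_0^1U^2=\frac{(b-d)^2}{30}.$$

Substituting these into Eqs. (17) and (19) gives the result.

Part (iv) is immediate from Theorem 2, except when $a+b=c+d$ and $b>\max\{c,d\}$. In that case put $Y=\nu(b-c)(b-d)Nw^2$. Theorem 2 gives

$$\ln(N\rho_A)=\ln(Nw)-(1+o(1))Y/6+O(1).$$

If $Y\le\ln N$, this tends to $\infty$: either $Nw^2\le1$ and $Y$ is bounded, or $\ln(Nw)\ge\frac12\ln N$. If $Y>\ln N$, then $\ln(Nw)=\frac12\ln N+o(Y)$, and the claim follows. ∎

**Theorem 4.** *In any joint limit, $\rho_A-\rho_B$ eventually has the sign of $a+b-c-d$, if this is nonzero. If $a+b=c+d$, it eventually has the sign of*

$$(b-c)\big[6-(1+o(1))(b-d)Nw\big].$$

For the Moran process in the two iterated limits, the first statement was proved by Sample and Allen (2016). The second corrects their borderline case, as explained in Section 6.

*Proof.* Eq. (6) with $i=1$ and $i=N-1$ gives $\ln(\rho_A/\rho_B)=-E_{N-1}+O(N\eta)$, where $N\eta=O(w^2+Nw^3)$. Eq. (16) proves the first statement. Eq. (18) proves the second when $b\notin\{c,d\}$. If $b=c$, then $\rho_A=\rho_B$ by symmetry. If $b=d$, then $a=c$, and we apply the first statement of Theorem 3 to both strategies. ∎

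### 5.3 Large-Population Limit at Fixed Selection

We now fix $a,b,c,d>0$ and $\kappa\in(0,1]$, with no smallness assumption. Let $\tilde p=\lim_{N\to\infty}p$, and define

$$H(x,t)=x\ln\big[1+(1-\kappa+\kappa\tilde p)(e^t-1)\big]+(1-x)\ln\big[1+\kappa\tilde p(e^t-1)\big],$$

$$L(x,y)=\sup_t\,[ty-H(x,t)].$$

The *action* of a path $x_0,\dots,x_n$, with all but its last point in $(0,1)$, is $\sum_iL(x_{i-1},x_i)$. Let $\mathcal A(x,y)$ be the infimum of the actions of paths from $x$ to $y$. When $b>d$ and $a<c$, put

$$x^*=\frac{b-d}{b-d+c-a},\qquad V(y)=\mathcal A(x^*,y),\qquad I_\kappa=V(1)-V(0).$$

When $b>d$, let $\bar\rho$ be the root in $(0,1)$ of

$$1-\bar\rho=\big(1-(1-\kappa)\bar\rho\big)e^{-\kappa b\bar\rho/d}.$$

**Theorem 5.** *For all $a,b,c,d>0$ and $\kappa\in(0,1]$, the large-population limit of $\rho_A$ exists, and*

$$\lim_{N\to\infty}\rho_A=\begin{cases}0&\text{if }b\le d,\\ 0&\text{if }b>d,\ a<c\text{ and }I_\kappa>0,\\ \bar\rho\,\lim_{N\to\infty}\hat R_1/(\hat R_0+\hat R_1)&\text{if }b>d,\ a<c\text{ and }I_\kappa=0,\\ \bar\rho&\text{if }b>d,\ a<c\text{ and }I_\kappa<0,\\ \bar\rho&\text{if }b>d,\ a\ge c.\end{cases}$$

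*Here $\hat R_0$ is the finite sum of Laplace integrals in Eq. (31), and $\hat R_1$ is its counterpart at the boundary $1$.*

The corresponding result for $\kappa=0$ is Theorem 4 of Sample and Allen (2016). The case $\kappa=1$, $b>d$, $a>c$ is due to Chumley et al (2018). Our exponential estimates follow Freidlin and Wentzell (2012). The prefactors needed when $I_\kappa=0$ are analogous to those computed by Reimann and Talkner (1991, 1995) for maps with Gaussian noise.

*Proof.* Let $H_N$ be $H$ with $p$ in place of $\tilde p$, so that $\mathbb E_xe^{NtX_1}=e^{NH_N(x,t)}$. We have $H_N=H+H^{(1)}/N+O(N^{-2})$, with all terms analytic and vanishing at $x=0$. The limiting mean map $F(x)=x+\kappa(\tilde p-x)$ is increasing.

Started from one mutant, and over any fixed number of steps, $NX_n$ converges in law to a Galton–Watson process. Its offspring number is the sum of independent Bernoulli$(1-\kappa)$ and Poisson$(\kappa b/d)$ variables, with cumulant generating function $\psi=H_x(0,\cdot)$. It survives with probability $0$ if $b\le d$, and with probability $\bar\rho$ if $b>d$. This settles the case $b\le d$.

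Let $b>d$, and choose $t<0$ with $\psi(t)<t$. For small fixed $\delta_0$ and large $N$, the process $e^{NtX_n}$ is a supermartingale while $X_n\le\delta_0$. From $i$ mutants, extinction before exceeding $\delta_0$ thus has probability at most $e^{ti}$. A surviving Galton–Watson process tends to infinity, so $\rho_A\ge\bar\rho\,h(\delta_0)-o(1)$. Conversely, $\rho_A\le\mathbb P(X_n>0)h(\delta_0)+\mathbb P(X_n>\delta_0)$ for each $n$. Hence

$$\rho_A=\bar\rho\,h(\delta_0)+o(1).\tag{20}$$

If $a\ge c$, the drift of $X_n$ is at least $-Cv/N$ and its one-step variance is at least $v/(CN)$. Expanding $H_N(x,K/N)$ shows that $e^{KX_n}$ is a submartingale for a large constant $K$ and all large $N$. Thus $h(x)\ge(e^{Kx}-1)/(e^K-1)$ at lattice points. Since $F^n(\delta_0)\to1$, the law of large numbers gives $h(\delta_0)\to1$, as required.

It remains to treat $b>d$ and $a<c$. Now $F$ moves every interior point toward $x^*$, and $\lambda=F'(x^*)\in(0,1)$. Let $P$ be the transition matrix. Since $NX_1$ is a sum of two independent binomials, Stirling's formula and Laplace's method give

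$$\ln P(x,y)=-NL(x,y)+O(\ln N)\quad\text{uniformly for }0<x<1,\tag{21}$$

$$P(x,y)=N^{-1/2}\big(k(x,y)+O(1/N)\big)e^{-NL(x,y)}\quad\text{on compact subsets of }(0,1)^2.\tag{22}$$

Here $k=e^{H^{(1)}}(2\pi H_{tt})^{-1/2}$, evaluated at $(x,L_y(x,y))$. The function $L$ is continuous on $(0,1)\times[0,1]$ and analytic on $(0,1)^2$. Also $L(x,j)\to0$ as $x\to j\in\{0,1\}$, and Hoeffding's lemma gives $L(x,y)\ge2(y-F(x))^2$.

We proceed in five steps. Each statement about the left of $x^*$ has a counterpart on the right.

**1. Exponential estimates.** Let $T$ be the exit time from whichever of $(0,x^*)$ and $(x^*,1)$ contains the initial state. Put $e_0(y)=\mathbb P_y(X_T=0)$ for $0<y<x^*$, with $e_0(0)=1$ and $e_0=0$ on $[x^*,1]$. Define $e_1$ symmetrically. By monotonicity of the process, $e_0$ is nonincreasing.

On a compact subset of $(0,x^*)$ we have $F(x)-x\ge\epsilon$ for some $\epsilon>0$. A path staying there for $n>1/\epsilon$ steps has action at least $2(n\epsilon-1)^2/n$. For any $M$, a sufficiently long stay of fixed length therefore has probability at most $e^{-MN}$. From states close to $0$ or $x^*$, a single step of arbitrarily small action exits the interval. It follows that $\max_y\mathbb E_yT=e^{o(N)}$.

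We claim that, uniformly for $y<x^*$,

$$e_0(y)\le e^{-N\mathcal A(y,0)+o(N)}.\tag{23}$$

Fix $\epsilon>0$ and take $\delta$ small. By Eq. (21) and the bound on long stays, the probability of passing from $y$ to $[0,\delta]$, with intermediate states in $[\delta,x^*-\delta]$, is at most $e^{-N(\mathcal A(y,0)-\epsilon)}$. Split every other path to $[0,\delta]$ at its last visit to $(x^*-\delta,x^*)$. The expected number of such visits is $e^{o(N)}$. At each such state $z$,

$$\mathcal A(z,0)\ge V(0)-\epsilon\ge\mathcal A(y,0)-\epsilon,$$

because $\mathcal A(y,x^*)=0$. This proves Eq. (23). A path from $y$ to $0$ must cross below $y$, so $\mathcal A(y,0)\ge2(F(y)-y)^2$. Thus $e_0$ is exponentially small away from $0$.

Put $\bar h=h(x^*)$ and $u=h-\bar h$. For $y>x^*$, optional stopping gives

$$u(y)=(1-\bar h)e_1(y)+\mathbb E_y[u(X_T);X_T\le x^*].$$

The last term is nonpositive, so $0\le u\le e_1$ on the right. Likewise $0\le-u\le e_0$ on the left. The last term is therefore at most $\mathbb E_yT\cdot\max_{z>x^*}Pe_0(z)$ in absolute value. By monotonicity, this maximum occurs next to $x^*$, where Eqs. (21) and (23) bound it by $e^{-NV(0)+o(N)}$. With $V_*=\min\{V(0),V(1)\}$, we conclude that

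$$|u|\le e_0+e_1,\qquad u=(1-\bar h)e_1-\bar he_0+O\big(e^{-NV_*+o(N)}\big).\tag{24}$$

In particular, $h(\delta_0)=\bar h+o(1)$.

**2. An almost invariant measure near $x^*$.** Consider the analytic map $(x,t)\mapsto(y,t')$ defined by

$$t=H_x(x,t'),\qquad y=H_t(x,t').$$

Equivalently, $t=-L_x(x,y)$ and $t'=L_y(x,y)$. The point $(x^*,0)$ is fixed, with eigenvalues $\lambda$ and $1/\lambda$. Its local unstable manifold is an analytic graph $t=\hat V'(x)$, where we take $\hat V(x^*)=0$. Linearization gives $\hat V''(x^*)=(1-\lambda^2)/H_{tt}(x^*,0)>0$. On this graph the inverse map is $x=\sigma(y)$, with $\sigma'(x^*)=\lambda$.

Near $x^*$, the function $x\mapsto\hat V(x)+L(x,y)$ is strictly convex, with its minimum at $\sigma(y)$. Differentiating in $y$ shows that the minimum value is $\hat V(y)$. Paths from $x^*$ to $y$ inside a small neighborhood therefore have action at least $\hat V(y)$. The paths $x^*,\sigma^n(y),\dots,\sigma(y),y$ approach this value. Paths leaving the neighborhood have action bounded away from zero. Hence $V=\hat V$ near a sufficiently small closed interval $J$ centered at $x^*$.

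On $J$ define

$$\alpha_*(y)=k(\sigma(y),y)\sqrt{\frac{2\pi}{V''(\sigma(y))+L_{xx}(\sigma(y),y)}},\qquad\Gamma_*(y)=\prod_{n\ge0}\alpha_*(\sigma^n(y)).$$

At $x^*$ we have $L_{xx}=\lambda^2/H_{tt}$ and $H^{(1)}(x^*,0)=0$, so $\alpha_*(x^*)=1$. The product thus converges to a positive analytic function. Put $\mu=\Gamma_*e^{-NV}$. For $\chi(x)=1$ or $\chi(x)=x-x^*$, Eq. (22) and Laplace's method give, uniformly for $y\in J$,

$$\sum_{x\in J}\chi(x)\mu(x)P(x,y)=\mu(y)\big[\chi(\sigma(y))+O(1/N)\big].\tag{25}$$

**3. Balancing the two fluxes.** Define

$$R_j=\sum_{x\in J,\ y\notin J}\mu(x)P(x,y)e_j(y),\qquad j=0,1.$$

We claim that

$$R_j=e^{-NV(j)+o(N)}.\tag{26}$$

The upper bound follows from Eqs. (21) and (23). For the lower bound, take a nearly optimal path from $x^*$ to $0$, and let $x_i$ be its last point with $x_i\ge\min J$. If $x_i\notin J$, replace the initial segment by a single step from $x^*$ to $x_{i+1}$. This does not increase the action, since $H(x,t)$ is nonincreasing in $x$ for $t\le0$. Rounding to the lattice and applying Eq. (21) gives the lower bound.

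Now sum the identity $Pu=u$ against $\chi\mu$. With $Q=\sum_J\mu|u|$, Eq. (25) gives

$$\sum_{y\in J}[\chi(y)-\chi(\sigma(y))]\mu(y)u(y)=\sum_{x\in J,\ y\notin J}\chi(x)\mu(x)P(x,y)u(y)+O(Q/N).\tag{27}$$

First take $\chi=x-x^*$. Every term on the left is nonnegative, and we obtain

$$Q_1:=\sum_{y\in J}|y-x^*|\,\mu(y)|u(y)|\le C(R_0+R_1+Q/N).$$

Also $Q\le C\sqrt N\,Q_1$. This is clear for the terms with $|y-x^*|\ge N^{-1/2}$. The other terms are dominated by those with $N^{-1/2}\le|y-x^*|\le2N^{-1/2}$, because $|u|$ increases away from $x^*$ and $\mu$ is comparable to $1$ on this range. Therefore $Q/N=O(N^{-1/2})(R_0+R_1)$.

Next take $\chi=1$ and insert Eq. (24). Since $F(J)$ lies in the interior of $J$, there is $c_J>0$ with $\sum_{x\in J,y\notin J}\mu(x)P(x,y)\le e^{-c_JN}$ for large $N$. By Eq. (26), the error from Eq. (24) is then $o(R_0+R_1)$. We obtain $(1-\bar h)R_1-\bar hR_0=o(R_0+R_1)$, and so by Eq. (20),

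$$\rho_A=\bar\rho\,\frac{R_1}{R_0+R_1}+o(1).\tag{28}$$

With Eq. (26), this proves the theorem when $I_\kappa\ne0$.

**4. Sharp asymptotics near the boundary.** The map of Step 2 also fixes $(0,t_0)$, where $t_0=\ln(1-\bar\rho)$. Its eigenvalues there are $\lambda_0=\psi'(t_0)\in(0,1)$ and $1/\lambda_0$, and the unstable direction is vertical. The local stable manifold is thus an analytic graph $t=-W'(x)$, with $W(0)=0$. On it the map is $y=\phi(x)$, with $\phi'(0)=\lambda_0$. Differentiation shows that $W(x)=L(x,\phi(x))+W(\phi(x))$. Following the orbit of $x$ then gives $W(x)\ge\mathcal A(x,0)$.

Let $\tilde{\mathbb E}$ denote expectation after tilting $NX_1$ by the parameter $t_x=-W'(\phi(x))$. For $f$ supported on a small interval $[0,\delta_1]$,

$$e^{NW(x)}\,\mathbb E_x\big[f(X_1)e^{-NW(X_1)}\big]=e^{N(H_N-H)(x,t_x)}\,\tilde{\mathbb E}\big[f(X_1)e^{-ND(X_1)}\big],\tag{29}$$

where $D$ is the remainder of the first-order Taylor expansion of $W$ at $\phi(x)$.

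The factor before $\tilde{\mathbb E}$ is $1+O(x)$. Under the tilted law, $NX_1$ is a sum of independent Bernoulli variables, and $\tilde{\mathbb E}X_1=\phi(x)+O(x/N)$. Hence $\Theta=N(X_1-\phi(x))^2$ has $L^2$ norm $O(x)$ for $x\ge1/N$. Bernstein's inequality gives

$$\tilde{\mathbb P}(\Theta>z,\ X_1\le\delta_1)\le Ce^{-z/(C\delta_1)}.$$

Since $ND=O(\Theta)$, the Cauchy–Schwarz inequality yields $\tilde{\mathbb E}[|e^{-ND}-1|;X_1\le\delta_1]=O(x)$ when $\delta_1$ is small. Chebyshev's inequality gives $\tilde{\mathbb P}(X_1>\delta_1)=O(x/(N\delta_1^2))$.

Take $f(y)=1\pm Ky$ on $[0,\delta_1]$, with $K\delta_1\le1$. For large $N$, the right side of Eq. (29) is $1\pm K\phi(x)+O(x)$, with a constant independent of $K$ and $\delta_1$. Choose $K$ large and then $\delta_1$ small. The two functions $fe^{-NW}$ are then super- and subharmonic, respectively, for the chain killed outside $[0,\delta_1]$. So the probability $\hat e(x)$ of reaching $0$ before being killed satisfies

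$$\big|\hat e(x)e^{NW(x)}-1\big|\le Kx.$$

By the central limit theorem and the tail bound above, the measure integrating $f$ on the right of Eq. (29) converges, locally uniformly in $x>0$, to a point mass at $\phi(x)$ of size

$$\alpha_0(x)=e^{H^{(1)}(x,t_x)}\big[1+H_{tt}(x,t_x)W''(\phi(x))\big]^{-1/2}.$$

Note that $\alpha_0(0)=1$. Apply Eq. (29) $n$ times to the bounded function $f=\hat ee^{NW}$. Let $N\to\infty$ and then $n\to\infty$. This shows that $\hat ee^{NW}$ converges, locally uniformly in $x>0$, to the positive analytic function $\Gamma_0(x)=\prod_{n\ge0}\alpha_0(\phi^n(x))$.

Finally, $e_0-\hat e$ is nonnegative and at most $\max_{y>\delta_1}e_0(y)$, which is exponentially small. For a sufficiently small $\delta<\delta_1$, we therefore have $e_0\le Ce^{-NW}$ on $[0,\delta]$, and

$$e_0=(\Gamma_0+o(1))\,e^{-NW}\quad\text{locally uniformly on }(0,\delta].\tag{30}$$

**5. Reduction to finitely many integrals.** Expand $R_0$ over paths $x_0,\dots,x_n$, stopped on first entering $[0,\delta]$ and weighted by $e_0(x_n)$. Take $\delta_2$ small and then $n_0$ large. Three classes of paths contribute exponentially less than $e^{-NV(0)}$:

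- Paths returning to $(x^*-\delta_2,x^*)$, by Eq. (23) and the factor $e^{-c_JN}$.
- The remaining paths with $n>n_0$, by the bound on long stays.
- The remaining paths with $x_n<\delta_2$. Indeed, $L_y(x,y)\to-\infty$ as $y\to0$, locally uniformly in $x$. Moving $x_n$ to $2\delta_2$ thus lowers $L(x_{n-1},x_n)+W(x_n)$ by at least $\delta_2$.

The other paths fill boxes $D_n$, for $1\le n\le n_0$. These are defined by $x_0\in J$, $x_1\le\min J$, $x_i\in[\delta,x^*-\delta_2]$ for $0<i<n$, and $x_n\in[\delta_2,\delta]$. Put

$$\mathcal S_n=V(x_0)+\sum_{i=1}^nL(x_{i-1},x_i)+W(x_n),$$

$$\hat R_0=\sum_{n=1}^{n_0}N^{1+n/2}\int_{D_n}\Gamma_*(x_0)\,\Gamma_0(x_n)\prod_{i=1}^nk(x_{i-1},x_i)\;e^{-N\mathcal S_n}\,dx_0\cdots dx_n.\tag{31}$$

By Eqs. (22) and (30), $R_0$ is asymptotic to the Riemann sum for $\hat R_0$ with mesh $1/N$.

We have $\mathcal S_n\ge V(0)$ on a neighborhood of $D_n$, and hence $|\nabla\mathcal S_n|^2\le C(\mathcal S_n-V(0))$ on $D_n$. By Eq. (26), the value $V(0)$ is attained on some $D_n$. Only points with $\mathcal S_n-V(0)\le N^{-1/2}$ therefore matter. Near these points, the integrand changes by a factor $1+o(1)$ over distances $N^{-7/8}$. This is much larger than the mesh, so boundary cells are negligible and $R_0\sim\hat R_0$. Likewise $R_1\sim\hat R_1$.

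We finish with a known result (Lin, 2017, Theorem 2.10). If $\mathcal S$ and $\Gamma>0$ are real analytic near a compact box, then the integral of $\Gamma e^{-N\mathcal S}$ over the box is asymptotic to $CN^{-q}(\ln N)^le^{-N\min\mathcal S}$. Here $C>0$, $q$ is rational, and $l$ is a nonnegative integer. It follows that

$$\hat R_j\sim C_jN^{q_j}(\ln N)^{l_j}e^{-NV(j)}.$$

When $I_\kappa=0$, the ratio $\hat R_1/(\hat R_0+\hat R_1)$ therefore converges. Eq. (28) completes the proof. ∎

## 6 Discussion

Under weak selection and outside borderline cases, the product $Nw$ governs both criteria for success. Overlap between generations enters these criteria only through the factor $\nu$. Borderline games involve further scales: equality in the one-third law brings in $N^2w$, and equality in risk dominance brings in $Nw^2/\ln N$.

Theorem 4 shows that the order of limits can affect which strategy is favored. Consider the game

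$$\begin{pmatrix}0&3\\2&1\end{pmatrix}.$$

For every $\kappa$, strategy $A$ is favored over $B$ if $\tau<3$, and $B$ is favored if $\tau>3$. In the $Nw$ limit, $\rho_A$ is exponentially small. This conflicts with the cases $a+b=c+d$ of Corollaries 5, 7 and 9 in the arXiv version of Sample and Allen (2016).

The discrepancy comes from their integral $I=\lim_{N\to\infty}\int_0^1\ln(f_B/f_A)\,dx$, which those corollaries treat as zero when its first-order term in $w$ vanishes. In that case,

$$I=\tfrac16(b-c)(b-d)w^2+O(w^3),$$

and the sign of this term matters when $N\to\infty$ first. Their large-population theorem is unaffected.

Some questions remain. We have not determined the signs in Theorems 3 and 4 along sequences that approach the stated thresholds. We do not know whether the term $Ne^{-c_1/w}$ in Eq. (7) is necessary. When it is large, Theorem 2 gives exponentially small fixation probabilities only on a logarithmic scale. Finally, for $\kappa>0$ we have no closed form for $I_\kappa$ or for the critical limit in Theorem 5, whereas both are elementary for the Moran process.

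## References

Antal T, Scheuring I (2006) Fixation of strategies for an evolutionary game in finite populations. Bulletin of Mathematical Biology 68:1923–1944

Boenkost F, González Casanova A, Pokalyuk C, Wakolbinger A (2021) Haldane's formula in Cannings models: the case of moderately weak selection. Electronic Journal of Probability 26(4):1–36

Bomze I, Pawlowitsch C (2008) One-third rules with equality: second-order evolutionary stability conditions in finite populations. Journal of Theoretical Biology 254:616–620

Chalub FACC, Souza MO (2016) Fixation in large populations: a continuous view of a discrete problem. Journal of Mathematical Biology 72; arXiv:1408.6501

Chumley T, Aydogmus O, Matzavinos A, Roitershtein A (2018) Moran-type bounds for the fixation probability in a frequency-dependent Wright–Fisher model. Journal of Mathematical Biology 76; arXiv:1609.00838

de Souza EP, Ferreira EM, Neves AGM (2019) Fixation probabilities for the Moran process in evolutionary games with two strategies: graph shapes and large population asymptotics. Journal of Mathematical Biology 78; arXiv:1805.00117

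Freidlin MI, Wentzell AD (2012) Random Perturbations of Dynamical Systems, 3rd edn. Springer

Imhof LA, Nowak MA (2006) Evolutionary game dynamics in a Wright–Fisher process. Journal of Mathematical Biology 52:667–681

Kimura M (1962) On the probability of fixation of mutant genes in a population. Genetics 47:713–719

Lessard S, Ladret V (2007) The probability of fixation of a single mutant in an exchangeable selection model. Journal of Mathematical Biology 54:721–744

Lin S (2017) Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. Journal of Algebraic Statistics 8; arXiv:1003.5338

Moran PAP (1960) The survival of a mutant gene under selection. II. Journal of the Australian Mathematical Society 1:485–491

Neishtadt AI (1984) The separation of motions in systems with rapidly rotating phase. Journal of Applied Mathematics and Mechanics 48:133–139

Nowak MA, Sasaki A, Taylor C, Fudenberg D (2004) Emergence of cooperation and evolutionary stability in finite populations. Nature 428:646–650

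Pande J, Shnerb NM (2020) Taming the diffusion approximation through a controlling-factor WKB method. arXiv:2007.10059

Reimann P, Talkner P (1991) Invariant densities for noisy maps. Physical Review A 44:6348–6363

Reimann P, Talkner P (1995) Escape rates for noisy maps. Physical Review E 51:4105–4113

Sample C, Allen B (2016) The limits of weak selection and large population size in evolutionary game theory. arXiv:1610.07081

Taylor C, Fudenberg D, Sasaki A, Nowak MA (2004) Evolutionary game dynamics in finite populations. Bulletin of Mathematical Biology 66:1621–1644

Traulsen A, Pacheco JM, Imhof LA (2006) Stochasticity and evolutionary stability. Physical Review E 74:021905
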